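\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=cyan]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{statement}{Statement}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\Ln}{\mathbf{L}_n}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}_n}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Sharp Convergence Rates for Deep Manifold Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manifold neural network alternates spectral filters of the Laplace-Beltrami operator with a pointwise activation. Given only $n$ samples from a $d$-dimensional manifold, one runs the network on a Gaussian graph instead. Chew, Needell, and Perlmutter stated a convergence rate of $n^{-2/(d+6)}\sqrt{\log n}$ for this scheme, for bandlimited inputs and bounded Lipschitz filters. We show that this rate fails once the network has two layers, and we determine the correct one for $d\ge2$. With the best possible bandwidth, the worst-case error at any fixed depth of at least two is $n^{-1/(2d+2)+o(1)}$ for general non-expansive activations and $n^{-3/(4d+4)+o(1)}$ for ReLU. These exponents hold on every smooth closed manifold. They follow from upper and lower bounds that match jointly in the sample size, the bandwidth, and the Lipschitz constant of the filters.
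\end{abstract}

\section{Introduction}

Many high-dimensional data sets are modeled as samples from a low-dimensional manifold, and geometric deep learning \cite{bronstein} supplies architectures adapted to this model. One of them is the manifold neural network (MNN), whose filters are functions of the Laplace-Beltrami operator. Since the manifold is usually unknown, this operator is replaced in practice by the Laplacian of a graph built from the samples. Wang, Ruiz, and Ribeiro \cite{wang} studied the consistency of this replacement. Chew, Needell, and Perlmutter \cite{chew} then stated the rate $n^{-2/(d+6)}\sqrt{\log n}$ for networks of any depth, and suggested on the basis of an experiment that it could be sharpened.

Later quantitative results restrict either the filters or the signals to which they are applied. The filters of \cite{wang2} give nearly equal responses to nearby eigenvalues, and those of \cite{wang3} are low-pass. Johnson et al.\ \cite{johnson} obtain linear dependence on depth for normalized weights, starting from a filter estimate for bandlimited signals. Meanwhile, the theory of the graph Laplacian has advanced \cite{cheng,wahl,bae}, and rates of $n^{-2/(d+4)}$ are now known for a fixed eigenpair \cite{trillos,divol}. One might expect networks to inherit these gains. However, an activation does not preserve bandlimited functions, a difficulty already considered by Levie et al.\ \cite{levie}. The second layer therefore sees arbitrarily high frequencies, where the graph is inaccurate.

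In this paper we compute the cost of these frequencies under the hypotheses of \cite{chew}. The exponent $2/(d+6)$ cannot be improved and in fact has to be lowered, to $1/(2d+2)$ in general and to $3/(4d+4)$ for ReLU when $d\ge 3$, even if the bandwidth is chosen optimally. To our knowledge, these are the first matching upper and lower bounds for this scheme with more than one layer. The lower bounds come from an explicit network with two layers. The upper bounds require no eigengap, no decay of the filters, and no assumption on the hidden features.

\subsection{Notation}
Throughout, $\M\subset\mathbb{R}^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$ and volume one. The points $x_1,\ldots,x_n$ are independent and uniform on $\M$. The Laplace-Beltrami operator $\LB\succeq0$ has orthonormal eigenfunctions $\phi_k$ and eigenvalues $\lambda_k$, and $\Pi_\nu$ projects onto the eigenfunctions with $\lambda_k\le\nu$. We set $\|u\|_{H^s}=\|(1+\LB)^{s/2}u\|$.

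For vectors we use $\langle\mathbf u,\mathbf v\rangle_n=\frac1n\sum_iu_i\overline{v_i}$. Random vectors form a Hilbert space $\mathcal H$ with inner product $\E\langle\cdot,\cdot\rangle_n$. The sampling map $[\Pn u]_i=u(x_i)$ is an isometry from $\mathbf L^2(\M)$ into $\mathcal H$. Norms and inner products without subscripts are those of these two spaces, or the corresponding operator norms. Constants in $\lesssim$, $\asymp$, and $\mathcal O$ depend only on $\M$ unless we say otherwise. Finally,
\[
\beta=1\ \text{ if } d\ge3,\qquad \beta=\log n\ \text{ if } d=2 .
\]

\section{Manifold Neural Networks}

A bounded function $h$ on $[0,\infty)$ defines the filter $h(\LB)u=\sum_kh(\lambda_k)\langle u,\phi_k\rangle\phi_k$. We work with the hypotheses of \cite{chew}.

\begin{definition}[Signals, filters, and activations]
A function $f$ is bandlimited if $f=\Pi_\nu f$ for some $\nu$. For $C\ge1$, a real filter $h$ is $C$-admissible if $|h|\le1$ and $|h(a)-h(b)|\le C|a-b|$ for all $a,b\ge0$. An activation $\sigma:\mathbb R\to\mathbb R$ is non-expansive if it is $1$-Lipschitz.
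\end{definition}

For a bandwidth $t>0$, the Gaussian graph Laplacian is
\begin{equation}\label{eq:graph}
[\Ln\mathbf v]_i=\frac1n\sum_{j\neq i}w(x_i,x_j)(v_i-v_j),\qquad w=\frac{k_t}{t},\qquad k_t(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{d/2}} .
\end{equation}
The quantity $m=nt^{d/2}$ measures the effective number of neighbors of a vertex.\footnote{Two normalizations appear in \cite{chew}. One is \eqref{eq:graph}. The other is $\pi^{d/2}/4$ times \eqref{eq:graph} at bandwidth $t/4$. We divide out this constant so that the limiting operator is $\LB$.} A network $\mathbf H=\{h_\ell^{pq}\}$ with $L$ layers and widths $F_0=1,F_1,\ldots,F_L$ has continuous and discrete features
\[
f_\ell^p=\sigma\Big(\sum_{q=1}^{F_{\ell-1}}h_\ell^{pq}(\LB)f_{\ell-1}^q\Big),\qquad
\mathbf x_\ell^p=\sigma\Big(\sum_{q=1}^{F_{\ell-1}}h_\ell^{pq}(\Ln)\mathbf x_{\ell-1}^q\Big),
\]
with $f_0^1=f$ and $\mathbf x_0^1=\Pn f$. The filters and the activation do not depend on the sample.

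\begin{definition}[Discretization error]
The error of the network and its root mean square are
\[
e_n=\Big(\sum_{p=1}^{F_L}\|\mathbf x_L^p-\Pn f_L^p\|_n^2\Big)^{1/2},\qquad \err=(\E e_n^2)^{1/2}.
\]
\end{definition}

For a fixed network, the main result of \cite{chew} asserts the following.

\begin{statement}[from Theorem 4 of \cite{chew}]
Let $f$ be bandlimited, the filters $C$-admissible, and $\sigma$ non-expansive, and suppose that the features $f_\ell^p$ are bounded. If $t\asymp n^{-2/(d+6)}$, then $e_n=\mathcal O(n^{-2/(d+6)}\sqrt{\log n})$ with probability $1-\mathcal O(n^{-9})$.
\end{statement}

\begin{remark}
The argument in \cite{chew} truncates spectral expansions at the band limit of $f$ and then applies the resulting estimate to the hidden features, which need not be bandlimited. Section~\ref{sec:examples} shows that this step cannot be repaired. For one layer the stated rate does hold in mean square, since the spectral theorem and the usual bias-variance calculation give
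\[
\|(h(\Ln)-h(\lambda_k))\Pn\phi_k\|\le C\|(\Ln-\lambda_k)\Pn\phi_k\|\lesssim_k C\big(t+(mt)^{-1/2}\big).
\]
\end{remark}

Our upper bounds use two results from analysis.

\begin{theorem}[Aleksandrov and Peller \cite{ap}]\label{thm:ap}
For $0<\alpha<1$ there is a constant $c_\alpha$ with the following property. If $|\Psi(a)-\Psi(b)|\le|a-b|^\alpha$ on $\mathbb R$, then $\|\Psi(T)-\Psi(T')\|\le c_\alpha\|T-T'\|^\alpha$ for all bounded self-adjoint operators $T,T'$ on a Hilbert space.
\end{theorem}

\begin{theorem}[Bourdaud and Meyer \cite{bm}; see also \cite{oswald}]\label{thm:bm}
For $0<s<3/2$ and real $u\in H^s(\mathbb R^d)$, one has $\||u|\|_{H^s}\le c_{s,d}\|u\|_{H^s}$.
\end{theorem}

\noindent Theorem~\ref{thm:bm} transfers to $\M$ by a partition of unity, because $\rho|u|=|\rho u|$ when $\rho\ge0$.

\section{Sharp Convergence Rates for Manifold Neural Networks}

All of our rates are powers of the frequency
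\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{\frac1{\sqrt{Ct}},\ \frac{nt^{d/2}}{C}\Big\}.
\end{equation}
We begin with the lower bounds. Let $\mathbf H_*$ be the two-layer network whose first layer has the single filter $h\equiv1$ and whose second layer has the four filters $\pm\cos(Ca)$ and $\pm\sin(Ca)$. These filters are $C$-admissible. A \emph{regular zero} of $f$ is a point where $f=0$ and $\nabla f\ne0$. All proofs are in the appendices.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $f$ be bandlimited with a regular zero. There are $c>0$ and $n_0$, depending only on $\M$ and $f$, such that the following holds for the network $\mathbf H_*$ whenever $n\ge n_0$ and $\Lambda\ge(\log n)^7$.
\begin{enumerate}
\item[(a)] For some $\omega=\omega(n,t,C)\ge1$, the non-expansive activation $\sigma_\omega(y)=\frac23y+\frac1{3\omega}\sin(\omega y)$ gives $\err\ge c\beta^{-2}\Lambda^{-1/2}$.
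\item[(b)] The ReLU activation gives $\err\ge c\beta^{-2}\Lambda^{-3/4}$.
\end{enumerate}
In both cases, $e_n$ itself satisfies the same bound with probability at least $c\beta^{-6}$.
\end{theorem}

The next theorem shows that no admissible network has a worse exponent.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $f$ be bandlimited and let all filters be $C$-admissible. Suppose that $n\ge n_0(\M)$ and $\Lambda\ge(\log n)^7$.
\begin{enumerate}
\item[(a)] For every non-expansive activation,
\[
\err\lesssim\beta\,\Lambda^{-1/2}\,\|\nabla f\|\,L\prod_{\ell=1}^LF_\ell .
\]
\item[(b)] For ReLU or the absolute value, $\err\lesssim\beta\Lambda^{-3/4}$ if $L=2$, and $\err\lesssim\beta\Lambda^{-3/4+\varepsilon}$ for every $L$ and $\varepsilon>0$. Here the constants also depend on $f$, $L$, $\varepsilon$, and the widths.
\end{enumerate}
\end{theorem}

We may now optimize over all bandwidths, including those that violate the condition on $\Lambda$.

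\begin{corollary}[Optimal exponents]\label{cor:opt}
Fix $L\ge2$, $F\ge4$, and a bandlimited $f$ with a regular zero. Let $\mathcal W_n(t)$ be the supremum of $\err$ over networks with $L$ layers, widths at most $F$, $1$-admissible filters, and a non-expansive activation. Let $\mathcal W_n^{\rm ReLU}(t)$ be the same supremum restricted to ReLU. Then
\[
\inf_{t>0}\mathcal W_n(t)=n^{-\frac1{2(d+1)}+o(1)},\qquad
\inf_{t>0}\mathcal W_n^{\rm ReLU}(t)=n^{-\frac3{4(d+1)}+o(1)} .
\]
Both rates are attained at $t=n^{-2/(d+1)}$. When $d\ge3$, the factor $n^{o(1)}$ stays between two positive constants in the first formula, and also in the second if $L=2$.
\end{corollary}

Several comments may help in reading these results.
\begin{itemize}
\item The graph lowers a frequency $\lambda$ by about $t\lambda^2+\lambda/m$ (Lemmas~\ref{lem:resolvent} and~\ref{lem:shift}). The first term comes from the kernel and the second from the randomness of the sample. They have the same sign, so no bandwidth makes them cancel. A $C$-Lipschitz filter turns this shift into a relative error of order one at $\lambda\asymp\Lambda$.
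\item The error is then the size of the hidden features beyond frequency $\Lambda$. This is $\Lambda^{-1/2}$ for a general activation and $\Lambda^{-3/4}$ for the crease created by ReLU. In particular, the choice of activation changes the exponent.
\item The worst-case error is $(Ct)^{1/4}+(C/m)^{1/2}$ up to powers of $\beta$. Its dependence on the Lipschitz constant is thus sublinear, whereas the bound in \cite{chew} is linear in $C$.
\item The optimal graph has only about $n^{1/(d+1)}$ effective neighbors per vertex, compared with $n^{6/(d+6)}$ at the bandwidth of \cite{chew}. Table~\ref{tab} compares the two choices.
\end{itemize}

\begin{table}[h]
\centering
\caption{Exponent $\gamma$ in the worst-case error $n^{-\gamma+o(1)}$ at fixed depth $L\ge2$}\label{tab}
\begin{tabular}{lccc}
\toprule
Bandwidth & Stated in \cite{chew} & ReLU & All non-expansive activations\\
\midrule
$t=n^{-2/(d+6)}$ & $2/(d+6)$ & $3/(4d+24)$ & $1/(2d+12)$\\
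$t=n^{-2/(d+1)}$ (optimal) & & $3/(4d+4)$ & $1/(2d+2)$\\
\bottomrule
\end{tabular}
\end{table}

The main tool is a resolvent estimate that is uniform over frequencies up to $1/t$ and has relative error $\beta(t\lambda+1/m)$. The relative error $m^{-1/2}$ found in \cite{trillos,divol} would not give the sharp exponents. Several ideas in the proofs come from elsewhere. Measuring the residual in a negative Sobolev norm follows \cite{trillos,divol}, and comparing the Gaussian kernel with the heat kernel follows \cite{belkin,cheng,wahl}. Subtracting a corrector is the basic device of stochastic homogenization, which is applied to point clouds in \cite{armstrong}. The loss caused by the term $t\lambda^2$ is the analogue of a classical loss for difference schemes for the Schr\"odinger equation with rough data \cite{btw}.

\section{Examples}\label{sec:examples}

The experiment in \cite{chew} uses one layer on the two-dimensional sphere, so no filter there acts on the output of an activation. On a sphere of unit area, let $f$ be the height function and use $\mathbf H_*$ with ReLU and $C=1$. Neither the network nor the input depends on $n$. The features lie in $H^{5/4}$ by Theorem~\ref{thm:bm}, so they are bounded. At $t\asymp n^{-1/4}$ the Statement predicts an error of $\mathcal O(n^{-1/4}\sqrt{\log n})$ with probability $1-\mathcal O(n^{-9})$. However, $\Lambda\asymp n^{1/8}$, and Theorem~\ref{thm:lower} gives
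\[
e_n\gtrsim n^{-3/32}(\log n)^{-2}\quad\text{with probability}\gtrsim(\log n)^{-6}.
\]
Hence the Statement is false. The same argument applies on every closed surface, so assuming simple eigenvalues does not help. For ReLU on a surface, the exponent $1/4$ can be recovered by reducing the bandwidth to $n^{-2/3}$.

For $d\ge3$, take the flat torus $\mathbb R^d/\mathbb Z^d$, embedded as a product of circles, and $f(y)=\cos(2\pi y_1)$. The features are $H^1$ functions of one variable and are again bounded. The error at $t\asymp n^{-2/(d+6)}$ is $\gtrsim n^{-3/(4d+24)}$ with probability bounded away from zero. No bandwidth restores the stated exponent for the class of ReLU networks, since $3/(4d+4)<2/(d+6)$.

\section{Conclusions and Future Work}

We have found the optimal convergence exponents for the Gaussian graph implementation of MNNs with bounded Lipschitz filters and at least two layers. They are governed by the roughness that the activation creates, even when the input is bandlimited.

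Some questions remain. We have not treated curves or non-uniform sampling. Our bounds differ by logarithms when $d=2$, and by $\Lambda^{\varepsilon}$ for ReLU networks with three or more layers. The lower bounds concern the graph \eqref{eq:graph} and use filters that do not decay, so they leave room for other discretizations and for low-pass filters. Since the frequency shift is systematic, it would be interesting to know how much can be gained by correcting for it before the filters are applied.

\appendices

\section{A Resolvent Estimate}\label{app:resolvent}

In this appendix $0<t\le1$ and $1\le\lambda\le1/t$. Geodesic and Euclidean distances on $\M$ are comparable, so
\begin{equation}\label{eq:w}
w\lesssim t^{-d/2-1},\qquad \int w(x,y)\,dy\lesssim\frac1t,\qquad \int w(x,y)\operatorname{dist}(x,y)^2\,dy\lesssim1 .
\end{equation}
The Gagliardo--Nirenberg inequalities give, for $\nu\ge1$ and $g=\Pi_\nu g$,
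\begin{equation}\label{eq:bernstein}
\|g\|_\infty^2\lesssim\nu^{d/2}\|g\|^2,\qquad \|\nabla g\|_\infty^2\lesssim\nu^{d/2+1}\|g\|^2 .
\end{equation}
We write $w_{ij}=w(x_i,x_j)$ and define
\[
q_y[u](x)=w(x,y)(u(x)-u(y)),\qquad \LB_tu=\int q_y[u]\,dy,\qquad
\En(u)=\langle\LB_tu,u\rangle=\frac12\iint w(x,y)|u(x)-u(y)|^2 .
\]
We also set $\LB_t^\circ=(1-e^{-t\LB})/t$, $G=(\LB_t+\lambda)^{-1}$, and $R=(\LB+\lambda)^{-1}$.

\begin{lemma}\label{lem:heat}
We have $\|(\LB_t-\LB_t^\circ)u\|\lesssim\min\{\|u\|,t\|u\|_{H^2}\}$ and $\|G-R\|\lesssim t$.
\end{lemma}

\begin{proof}
If $p_t$ is the heat kernel, then
\[
(\LB_t-\LB_t^\circ)u(x)=t^{-1}\int(k_t-p_t)(x,y)(u(x)-u(y))\,dy .
\]
Any part of $k_t-p_t$ that is uniformly $\mathcal O(t^2)$ contributes $\mathcal O(t\|u\|)$ and may be discarded. This disposes of the region $\operatorname{dist}(x,y)>r_0$, for a small fixed $r_0$.

For $y=\exp_xv$ with $|v|\le r_0$, put $\gamma_t(v)=(4\pi t)^{-d/2}e^{-|v|^2/4t}$. The heat kernel expansion \cite[Ch.~3]{rosenberg} gives $p_t=\gamma_t\sum_{j\le N}t^ja_j(x,v)+\mathcal O(t^2)$ for large $N$, with smooth $a_j$ and $a_0=1+\mathcal O(|v|^2)$. Also $k_t=\gamma_te^{b/4t}$, where $b=|v|^2-|x-y|^2$ is smooth, $b=\mathcal O(|v|^4)$, and $0\le b\le|v|^2/2$. The Jacobian of $\exp_x$ is $1+\mathcal O(|v|^2)$. The odd parts in $v$ of $a_0$ and of the Jacobian are therefore $\mathcal O(|v|^3)$, that of $b$ is $\mathcal O(|v|^5)$, and those of the other $a_j$ are $\mathcal O(|v|)$. So what remains of $(k_t-p_t)\,dy$ has the form $\varrho(x,v)\,dv$ with
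\[
|\varrho(x,v)|\lesssim t\gamma_{4t}(v),\qquad|\varrho(x,v)-\varrho(x,-v)|\lesssim t^{3/2}\gamma_{4t}(v).
\]
By Liouville's theorem, $(x,v)\mapsto\exp_x(\tau v)$ pushes $\gamma_{4t}(v)\,dv\,dx$ forward to $dx$ for every $\tau$. The first inequality and Cauchy--Schwarz now give the bound $\|u\|$. For the other bound, expand $u(\exp_xv)-u(x)$ to first order. The linear term sees only the odd part of $\varrho$ and contributes $\mathcal O(t\|\nabla u\|)$. The remainder is at most $|v|^2\int_0^1|\nabla^2u|(\exp_x\tau v)\,d\tau$ and contributes $\mathcal O(t\|\nabla^2u\|)$.

Let $G^\circ=(\LB_t^\circ+\lambda)^{-1}$. The inequalities $x/(1+x)\le1-e^{-x}\le x$ imply $0\preceq G^\circ-R\preceq t$. Moreover,
\[
G-G^\circ=G(\LB_t^\circ-\LB_t)R+G(\LB_t^\circ-\LB_t)(G^\circ-R).
\]
Both terms are $\mathcal O(t)$, because $\|G\|\le1$ and $\|Rg\|_{H^2}\le\|g\|$.
\end{proof}

\begin{lemma}\label{lem:q}
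If $n\ge3$ and $m\ge1$, then for real $u\in\mathbf L^2(\M)$ the functions $q_y=q_y[u]$ satisfy
\begin{align}
\int\|q_y\|^2dy&\lesssim t^{-d/2-1}\En(u),\label{eq:q0}\\
\int\langle(R+G)q_y,q_y\rangle\,dy&\lesssim\beta t^{-d/2}\En(u),\label{eq:q1}\\
\int\|Gq_y\|^2dy&\lesssim\beta t^{1-d/2}\big(\En(u)+\lambda^{-1}\|\LB_tu\|^2\big).\label{eq:q2}
\end{align}
\end{lemma}

\begin{proof}
The bound on $w$ gives \eqref{eq:q0}. By \eqref{eq:q0} and Lemma~\ref{lem:heat}, it suffices to prove the other two bounds with $R$ in place of $G$. We have
\[
\langle q_y,g\rangle=\int w(x,y)(u(x)-u(y))(g(x)-g(y))\,dx-g(y)\LB_tu(y).
\]
Taking the supremum over unit vectors $g=\Pi_\nu g$ and using Cauchy--Schwarz, \eqref{eq:w}, and \eqref{eq:bernstein}, we find
\[
\int\|\Pi_\nu q_y\|^2dy\lesssim\nu^{d/2}\big(\nu\En(u)+\|\LB_tu\|^2\big).
\]
Let $\nu$ range over the numbers $2^k\lambda$ in $[\lambda,1/t]$. For $j=1,2$ we have $R^j\lesssim t^j+\sum_\nu\nu^{-j}\Pi_\nu$ as quadratic forms. Also $\sum_\nu\nu^{d/2}\lesssim t^{-d/2}$ and $\sum_\nu\nu^{d/2-1}\lesssim\beta t^{1-d/2}$, where for $d=2$ we use $1/t\le n$. The case $j=1$, with $\|\LB_tu\|^2\lesssim\En(u)/t$, gives \eqref{eq:q1}. The case $j=2$, with $\nu\ge\lambda$, gives \eqref{eq:q2}.
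\end{proof}

For a signed measure $\mu$, define the Hilbert norm
\[
\|\mu\|_*^2=\sum_k\frac{(\int\phi_k\,d\mu)^2}{(\lambda_k+\lambda)(1+t\lambda_k)^d}.
\]
By \eqref{eq:bernstein}, $\sum_{\lambda_k\le\nu}\phi_k(x)^2\lesssim\nu^{d/2}$ for $\nu\ge1$. Summing dyadically, we obtain for $m\ge1$ the first of the bounds
\begin{equation}\label{eq:star}
\|\delta_x\|_*^2\lesssim\beta t^{1-d/2},\qquad \|q\,dx\|_*^2\le\langle Rq,q\rangle .
\end{equation}
The second is immediate from the definition.

\begin{lemma}\label{lem:dual}
There is a constant $K_0$ such that, if $n\ge3$ and $m\ge K_0\log n$, there is an event $\Omega_0$ with $\mathbb P(\Omega_0^c\mid x_i)\le n^{-2}$ for each $i$, on which
\[
\langle(\Ln+\lambda)^{-1}\mathbf z,\mathbf z\rangle_n\lesssim t\|\mathbf z\|_n^2+\|\mu_{\mathbf z}\|_*^2\quad\text{for all }\mathbf z\in\mathbb R^n,\qquad\text{where }\mu_{\mathbf z}=\frac1n\sum_iz_i\delta_{x_i}.
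\]
\end{lemma}

\begin{proof}
Cover $\M$ by $\mathcal O(t^{-d/2})$ balls $B_a$ of radius $\sqrt t$, each meeting boundedly many others, with a subordinate partition of unity $\rho_a$ such that $|\nabla^j\rho_a|\lesssim t^{-j/2}$ for $j\le d+1$. Let $\Omega_0$ be the event that each ball contains between half and twice its expected number of points, which is $\asymp m$. Chernoff's inequality and a union bound give the probability estimate.

Given $\mathbf v\in\mathbb R^n$, put $\En_n=\langle\Ln\mathbf v,\mathbf v\rangle_n=\frac1{2n^2}\sum_{i,j}w_{ij}(v_i-v_j)^2$. Let $\bar v_a$ be the mean of $\mathbf v$ over the points in $B_a$, and let $g=\sum_a\bar v_a\rho_a$. Write $a\sim b$ if the two balls meet, allowing $a=b$. Between such balls $w_{ij}\gtrsim n/(mt)$, so
\[
\sum_{a\sim b}\ \sum_{x_i\in B_a,\,x_j\in B_b}(v_i-v_j)^2\lesssim nmt\,\En_n .
\]
On $\Omega_0$, Jensen's inequality then yields
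\[
\|\mathbf v-\Pn g\|_n^2\lesssim t\En_n,\qquad t^{d/2}\sum_{a\sim b}(\bar v_a-\bar v_b)^2\lesssim t\En_n,\qquad\|g\|^2\lesssim\|\mathbf v\|_n^2 .
\]
On $B_a$ we have $\nabla^jg=\sum_{b\sim a}(\bar v_b-\bar v_a)\nabla^j\rho_b$ for $j\ge1$, so $\|\nabla^jg\|^2\lesssim t^{1-j}\En_n$ for $1\le j\le d+1$. Since $t\lambda\le1$,
\[
\sum_k(\lambda_k+\lambda)(1+t\lambda_k)^d\langle g,\phi_k\rangle^2\lesssim\langle(\lambda+\LB+t^d\LB^{d+1})g,g\rangle\lesssim\lambda\|\mathbf v\|_n^2+\En_n .
\]
Therefore
\[
\langle\mathbf z,\mathbf v\rangle_n=\langle\mathbf z,\mathbf v-\Pn g\rangle_n+\int g\,d\mu_{\mathbf z}\lesssim\big(\sqrt t\|\mathbf z\|_n+\|\mu_{\mathbf z}\|_*\big)\langle(\Ln+\lambda)\mathbf v,\mathbf v\rangle_n^{1/2}.
\]
Take $\mathbf v=(\Ln+\lambda)^{-1}\mathbf z$.
\end{proof}

\begin{lemma}[Resolvent estimate]\label{lem:resolvent}
If $n\ge3$, $m\ge K_0\log n$, and $1\le\lambda\le1/t$, then
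\[
\|(\Ln+\lambda)^{-1}\Pn-\Pn(\LB+\lambda)^{-1}\|_{\mathbf L^2(\M)\to\mathcal H}\lesssim\beta\Big(t+\frac1{m\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Let $A=\frac n{n-1}\Ln$. Replacing $\Ln$ by $A$ changes the resolvent by at most $1/(n\lambda)\le1/(m\lambda)$, and replacing $R$ by $G$ costs $\mathcal O(t)$. Fix a real $g$ with $\|g\|=1$ and put $u=Gg$. We must bound $(A+\lambda)^{-1}\Pn g-\Pn u$. By conditioning on each $x_i$, the part of this random vector supported on $\Omega_0^c$ has norm at most $2/(n\lambda)$.

Define the corrector $\psi_y=G(q_y[u]-\LB_tu)$, which has mean zero in $y$. We have $\En(u)\le1/\lambda$ and $\|\LB_tu\|\le1$. Centering does not increase the mean of a nonnegative quadratic form, so Lemma~\ref{lem:q} gives
\begin{equation}\label{eq:psi}
\int\|\psi_y\|^2dy\lesssim\frac{\beta t^{1-d/2}}\lambda,\qquad
\int\En(\psi_y)\,dy\lesssim\frac{\beta t^{-d/2}}\lambda,\qquad
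\int\|\LB_t\psi_y\|^2dy\lesssim\frac{t^{-d/2-1}}\lambda .
\end{equation}
The function $Z_{y',y}=q_{y'}[\psi_y]-\LB_t\psi_y$ has mean zero in each of $y$ and $y'$. Let $\Av$ denote an average in which all the indices appearing in the summand are distinct, and set
\begin{align*}
p_i&=\Av_l\psi_{x_l}(x_i),& r_i&=\Av_l(\LB_t\psi_{x_l})(x_i),& z_i&=\Av_{j,l}Z_{x_j,x_l}(x_i),\\
b_i&=\Av_jw_{ij}J_{ij},& J_{ij}&=\frac{\psi_{x_j}(x_i)-\psi_{x_i}(x_j)}{n-1}.
\end{align*}
Since $p_i-p_j=J_{ij}+\frac1{n-1}\sum_{l\ne i,j}(\psi_{x_l}(x_i)-\psi_{x_l}(x_j))$, we have $A\mathbf p=\frac{n-2}{n-1}(\mathbf z+\mathbf r)+\mathbf b$. The definition of $\psi_y$ gives $\mathbf r+\lambda\mathbf p=(A+\lambda)\Pn u-\Pn g$. Together these give the identity
\begin{equation}\label{eq:identity}
(A+\lambda)^{-1}\Pn g-\Pn u=-\mathbf p+(A+\lambda)^{-1}\Big(\mathbf b-\frac{\mathbf r}{n-1}+\frac{n-2}{n-1}\mathbf z\Big).
\end{equation}

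\emph{The terms $\mathbf p$ and $\mathbf r$.} Given $x_i$, the entries $p_i$ and $r_i$ are averages of independent centered variables. By \eqref{eq:psi},
\[
\|\mathbf p\|^2\lesssim\frac{\beta t}{m\lambda}\le\beta\Big(t+\frac1{m\lambda}\Big)^2,\qquad\|\mathbf r\|^2\lesssim\frac1{mt\lambda}.
\]
As $n\sqrt t\ge m$, the contribution of $\mathbf r$ to \eqref{eq:identity} is $\mathcal O(1/(m\lambda))$.

\emph{The term $\mathbf b$.} Antisymmetry of $J$ gives $\langle\mathbf b,\mathbf v\rangle_n=\frac12\Av_{i,j}w_{ij}J_{ij}(v_i-v_j)$, while $\langle A\mathbf v,\mathbf v\rangle_n=\frac12\Av_{i,j}w_{ij}(v_i-v_j)^2$. By Cauchy--Schwarz,
\[
\E\langle(A+\lambda)^{-1}\mathbf b,\mathbf b\rangle_n\le\E\,w_{12}J_{12}^2\lesssim\frac{t^{-d/2-1}}{n^2}\int\|\psi_y\|^2dy\lesssim\frac\beta{m^2\lambda}.
\]

\emph{The term $\mathbf z$.} Suppose that a Hilbert-valued function of $k\le3$ sample points has mean zero in each variable. Then its values on different index sets are orthogonal, so its average over distinct indices has mean square $\mathcal O(n^{-k})$ times that of one term. By \eqref{eq:q0}, \eqref{eq:q1}, and \eqref{eq:psi},
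\[
V_0:=\iint\|Z_{y',y}\|^2dy'dy\lesssim\frac{\beta t^{-d-1}}\lambda,\qquad V_1:=\iint\langle RZ_{y',y},Z_{y',y}\rangle\,dy'dy\lesssim\frac{\beta^2t^{-d}}\lambda .
\]
Conditioning on $x_i$ gives $\|\mathbf z\|^2\lesssim V_0/n^2$. Next, write
\[
\mu_{\mathbf z}=\Av_{j,l}Z_{x_j,x_l}\,dx+\Av_{i,j,l}\big(Z_{x_j,x_l}(x_i)\delta_{x_i}-Z_{x_j,x_l}\,dx\big).
\]
In both averages the summand has mean zero in each variable. Lemma~\ref{lem:dual}, the inequality $A\succeq\Ln$, and \eqref{eq:star} therefore give
\[
\E\,\mathbf 1_{\Omega_0}\langle(A+\lambda)^{-1}\mathbf z,\mathbf z\rangle_n\lesssim\frac{tV_0}{n^2}+\frac{V_1}{n^2}+\frac{\beta t^{1-d/2}V_0}{n^3}\lesssim\frac{\beta^2}{m^2\lambda}.
\]
Finally, $(A+\lambda)^{-2}\preceq\lambda^{-1}(A+\lambda)^{-1}$. Hence $\mathbf b$ and $\mathbf z$ contribute $\mathcal O(\beta/(m\lambda))$ to the norm of \eqref{eq:identity} on $\Omega_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

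For a bounded function $h$, let $\D_h=h(\Ln)\Pn-\Pn h(\LB)$, and put
\[
\delta(\lambda)=C\Big(t\lambda^2+\frac\lambda m\Big).
\]
By \eqref{eq:Lambda}, $\delta(\Lambda)\ge1$ and $\delta(\lambda)\le2\lambda/\Lambda$ for $\lambda\le\Lambda$. If $\Lambda\ge(\log n)^7$ and $n$ is large, then Lemma~\ref{lem:resolvent} applies to every $\lambda\in[1,\Lambda]$. For bounded self-adjoint $T$ on $\mathcal H$ and $S$ on $\mathbf L^2(\M)$, we will use Duhamel's formula
\begin{equation}\label{eq:duhamel}
W_r:=e^{irT}\Pn-\Pn e^{irS}=i\int_0^re^{i(r-\tau)T}Ee^{i\tau S}d\tau,\qquad E=T\Pn-\Pn S,
\end{equation}
which implies $\|W_r\|\le|r|\|E\|$.

\begin{lemma}\label{lem:filter}
Under the hypotheses of Lemma~\ref{lem:resolvent}:
\begin{enumerate}
\item[(i)] If $\chi$ is smooth on $[0,\infty)$ and eventually constant, then $\|\D_{\chi(\cdot/\lambda)}\|\lesssim_\chi\beta(t\lambda+1/m)$.
\item[(ii)] If $h$ is $C$-admissible, then $\|\D_h\Pi_\lambda\|\lesssim(\beta\delta(\lambda))^{7/8}$.
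\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\chi(a/\lambda)=\Psi(\lambda/(a+\lambda))$ with $\Psi\in C_c^\infty(\mathbb R)$ independent of $\lambda$. Apply Fourier inversion to $\Psi$, and use \eqref{eq:duhamel} with $T=\lambda(\Ln+\lambda)^{-1}$ and $S=\lambda R$.

(ii) Now take $T=C\lambda^2(\Ln+\lambda)^{-1}$ and $S=C\lambda^2R$, so that $\|E\|\lesssim\beta\delta(\lambda)$. Suppose first that $h$ is constant on $[2\lambda,\infty)$. Then $h(a)=\Psi(C\lambda^2/(a+\lambda))$ for a $9$-Lipschitz $\Psi$ with $|\Psi|\le1$, so $\Psi$ is $\frac78$-H\"older with constant at most $9$. Let $P^\perp=1-\Pn\Pn^*$ and $T'=\Pn S\Pn^*+P^\perp TP^\perp$. Since $\Pn$ is an isometry,
\[
T'\Pn=\Pn S,\qquad T-T'=E\Pn^*+\Pn E^*P^\perp .
\]
Thus $\D_h=(\Psi(T)-\Psi(T'))\Pn$ and $\|T-T'\|\le2\|E\|$, and Theorem~\ref{thm:ap} gives the bound.

In general, write $h=h_1+h_2$ with $h_1(a)=h(\min\{a,2\lambda\})$, and let $h_3(a)=\min\{1,(a/\lambda-1)_+\}$. The first case covers $h_1$ and $h_3$, and $|h_2|\le2h_3$. If $u=\Pi_\lambda u$, then $h_2(\LB)u=h_3(\LB)u=0$, so
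\[
\|\D_{h_2}u\|=\|h_2(\Ln)\Pn u\|\le2\|h_3(\Ln)\Pn u\|=2\|\D_{h_3}u\|.\qedhere
\]
\end{proof}

We measure the regularity of a feature by
\[
[g]_s=\sup_{\nu\ge0}\,(1+\nu)^{s/2}\|g-\Pi_\nu g\| .
\]
Note that $[g]_s\le\|g\|_{H^s}$ and $[g]_1\lesssim\|\nabla g\|$. The next lemma is a version of the endpoint regularity studied in \cite{savare}.

\begin{lemma}\label{lem:crease}
If $u$ is smooth and $\sigma$ is convex and non-expansive, then $[\sigma(u)]_{3/2}^2\lesssim\|\LB u\|_{\mathbf L^1}\|\nabla u\|_\infty$.
\end{lemma}

\begin{proof}
By uniform approximation we may take $\sigma$ smooth. Let $g=\sigma(u)$. The function $\LB g=\sigma'(u)\LB u-\sigma''(u)|\nabla u|^2$ has integral zero and $\sigma''\ge0$, so $\|\LB g\|_{\mathbf L^1}\le2\|\LB u\|_{\mathbf L^1}$. For $\tau\le1$, the heat kernel expansion gives $\|g-e^{-\tau\LB}g\|_\infty\lesssim\sqrt\tau\|\nabla u\|_\infty$. With $\tau=1/(1+\nu)$, every eigenvalue $\lambda_k>\nu$ satisfies $\lambda_k(1-e^{-\tau\lambda_k})\gtrsim1+\nu$. Hence
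\[
(1+\nu)\|g-\Pi_\nu g\|^2\lesssim\langle\LB g,g-e^{-\tau\LB}g\rangle\lesssim(1+\nu)^{-1/2}\|\LB u\|_{\mathbf L^1}\|\nabla u\|_\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h$ be $C$-admissible and $1\le s\le3/2$. The operator $\D_h$ annihilates constants and has norm at most $2$. Split $g-\Pi_0g$ into dyadic frequency blocks below $\Lambda$ and a tail. Lemma~\ref{lem:filter}(ii) gives
\begin{equation}\label{eq:rough}
\|\D_hg\|\lesssim[g]_s\Big(\Lambda^{-s/2}+\sum_{1\le2^k\le\Lambda}\Big(\frac{\beta2^k}\Lambda\Big)^{7/8}2^{-ks/2}\Big)\lesssim\beta\Lambda^{-s/2}[g]_s .
\end{equation}
Let $\epsilon_\ell=\sum_p\|\mathbf x_\ell^p-\Pn f_\ell^p\|$, so that $\epsilon_0=0$ and $\err\le\epsilon_L$. The activation is non-expansive and commutes with sampling, and $\|h(\Ln)\|\le1$. Therefore
\begin{equation}\label{eq:recursion}
\epsilon_\ell\le F_\ell\Big(\epsilon_{\ell-1}+\mathcal O(\beta\Lambda^{-s/2})\sum_q[f_{\ell-1}^q]_s\Big).
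\end{equation}
Neither a filter nor the activation increases $\|\nabla\cdot\|$, so $\sum_q\|\nabla f_\ell^q\|\le F_1\cdots F_\ell\|\nabla f\|$. Iterating \eqref{eq:recursion} with $s=1$ proves (a).

For (b) with $L=2$, the functions $h_1^{p1}(\LB)f$ lie in a bounded subset of a fixed finite-dimensional space of smooth functions. Lemma~\ref{lem:crease} thus allows $s=3/2$ in \eqref{eq:recursion}. For general $L$, filters do not increase $H^s$ norms, so Theorem~\ref{thm:bm} bounds all features in $H^s$ for each $s<3/2$. We then use \eqref{eq:recursion} with $s$ close to $3/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a smooth, eventually constant function $\theta$ with $\theta(a)=a$ on $[0,2]$ and $0\le\theta(a)\le\min\{a,3\}$. Put $\theta_\lambda(a)=\lambda\theta(a/\lambda)$. The following lemma shows that the graph lowers frequencies. It needs no lower bound on $m$.

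\begin{lemma}[Frequency shift]\label{lem:shift}
For each $K\ge1$ there is $\lambda_*\ge1$ with the following property. If $n\ge3$, $\lambda_*\le\lambda\le1/t$, and $v$ is a complex combination of eigenfunctions with eigenvalues in $[\lambda/(2K),2\lambda]$, then
\[
-\langle\D_{\theta_\lambda}v,\Pn v\rangle\gtrsim_K\Big(t\lambda^2+\frac\lambda{1+m}\Big)\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|v\|=1$ and let $N=(\Ln-3\lambda)_+$. We have $\theta_\lambda(\Ln)\preceq\Ln-N$ and $\langle\Ln\Pn v,\Pn v\rangle=\frac{n-1}n\En(v)$, so
\begin{equation}\label{eq:twoterms}
-\langle\D_{\theta_\lambda}v,\Pn v\rangle\ge\langle(\LB-\LB_t)v,v\rangle+\langle N\Pn v,\Pn v\rangle .
\end{equation}
Since $x-1+e^{-x}\ge x^2/4$ on $[0,2]$, Lemma~\ref{lem:heat} bounds the first term below by $t\lambda^2/(16K^2)-\mathcal O(t\lambda)$. This is $\gtrsim_Kt\lambda^2$ when $\lambda_*$ is large.

For the second term, we estimate the moments $M_j=\langle\Ln^j\Pn v,\Pn v\rangle$. The identity $k_t^2=(8\pi t)^{-d/2}k_{t/2}$, Lemma~\ref{lem:heat}, and $t\le1/\lambda_*$ give
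\[
Q:=\iint w(x,y)^2|v(x)-v(y)|^2=\frac{\langle\LB_{t/2}v,v\rangle}{t(8\pi t)^{d/2}}\gtrsim_K\lambda t^{-d/2-1}.
\]
With $\mathbf y=\Ln\Pn v$, we obtain
\[
M_2=\E|y_1|^2=\frac{n-1}{n^2}Q+\frac{(n-1)(n-2)}{n^2}\|\LB_tv\|^2\ge\frac Q{2n}\gtrsim_K\frac\lambda{mt}.
\]
Write $y_1=y_1'+n^{-1}w_{12}(v(x_1)-v(x_2))$. Then $y_1'$ does not involve $x_2$, and the same computation shows $\E|y_1'|^2\le M_2$. By \eqref{eq:w},
\[
M_3=\frac1{2n^2}\sum_{i\ne j}\E\,w_{ij}|y_i-y_j|^2\le2\,\E\,w_{12}|y_1|^2\lesssim\frac{M_2}t+\frac{t^{-d/2-1}Q}{n^2}\lesssim\frac{1+m}{mt}M_2 .
\]
If $M_2<36\lambda^2$, then $\lambda/m\lesssim_Kt\lambda^2$, and the first term of \eqref{eq:twoterms} suffices. Otherwise, $\Ln^2\preceq2N^2+18\lambda^2$ gives $\langle N^2\Pn v,\Pn v\rangle\ge M_2/4$. Cauchy--Schwarz and $N^3\preceq\Ln^3$ then yield
\[
\langle N\Pn v,\Pn v\rangle\ge\frac{(M_2/4)^2}{M_3}\gtrsim\frac{mt}{1+m}M_2\gtrsim_K\frac\lambda{1+m}.\qedhere
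\]
\end{proof}

Next we show that the activations put enough mass at high frequencies. From here on, constants may depend on $f$.

\begin{lemma}\label{lem:mass}
Let $f$ be bandlimited with a regular zero. There is $K\ge1$ such that, for all large $\lambda$,
\[
\|(\Pi_\lambda-\Pi_{\lambda/K})g\|\gtrsim\lambda^{-s/2},\qquad\|g\|+[g]_s\lesssim1,
\]
in both of the following cases: (a) $s=1$ and $g=\sigma_\omega(f)$ with $\omega^2=\lambda/\sqrt K$; (b) $s=3/2$ and $g=f_+$.
\end{lemma}

\begin{proof}
The upper bounds follow from $\|\nabla g\|\le\|\nabla f\|$ and Lemma~\ref{lem:crease}. Choose coordinates centered at the regular zero in which $f(y)=y_1$, and a small cube $U$ about the origin.

(a) Let $\zeta=\sin(\omega f)$ with $\omega\ge1$. Then $\|\zeta\|\le1$ and $\|\LB\zeta\|\lesssim\omega^2$, while integration over $U$ gives $\|\nabla\zeta\|^2\gtrsim\omega^2$. Splitting the spectrum at $\lambda/K=\omega^2/\sqrt K$ and $\lambda=\sqrt K\omega^2$, we get
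\[
\|\nabla\zeta\|^2\le\frac{\omega^2}{\sqrt K}+\sqrt K\omega^2\|(\Pi_\lambda-\Pi_{\lambda/K})\zeta\|^2+\frac{\|\LB\zeta\|^2}{\sqrt K\omega^2}.
\]
For any sufficiently large fixed $K$, it follows that $\|(\Pi_\lambda-\Pi_{\lambda/K})\zeta\|\gtrsim1$. Now $g=\frac23f+\zeta/(3\omega)$, and $f$ has no component in this band when $\lambda$ is large.

(b) Summing the bound $[g]_{3/2}\lesssim1$ over dyadic blocks gives $\|\Pi_\nu g\|_{H^2}\lesssim\nu^{1/4}$ for $\nu\ge1$. The centered second difference of $g$ in $y_1$ with small step $r$ equals $(r-|y_1|)_+$, whose norm in $\mathbf L^2(U)$ is $\asymp r^{3/2}$. Applying this difference separately to $\Pi_\nu g$ and $g-\Pi_\nu g$, we find
\[
r^{3/2}\lesssim r^2\nu^{1/4}+\|g-\Pi_\nu g\| .
\]
Taking $r$ to be a small multiple of $\nu^{-1/2}$ shows that $\|g-\Pi_\nu g\|\asymp\nu^{-3/4}$ for $\nu\ge1$. For large $K$, the tail at $\lambda/K$ is thus at least twice the tail at $\lambda$, and the claim follows.
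\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $K$ from Lemma~\ref{lem:mass}. For a small constant $\eta\in(0,1)$ to be chosen, define $\lambda$ by
\[
\delta:=\delta(\lambda)=\eta\beta^{-2}.
\]
Then $\eta\Lambda/(2\beta^2)\le\lambda\le\Lambda$. In particular, $\lambda/\beta^4\ge\frac\eta2\log n$. Let $g=\sigma(f)$ and $s$ be as in the relevant case of Lemma~\ref{lem:mass}.

The first layer of $\mathbf H_*$ is exact, that is, $\mathbf x_1^1=\Pn g$. Both activations satisfy $|\sigma(a)-\sigma(b)|+|\sigma(-a)-\sigma(-b)|\ge\frac23|a-b|$. Hence, for every sample,
\[
e_n\gtrsim X:=\|\D_{h_*}g\|_n,\qquad h_*(a)=e^{iCa}.
\]
Applying \eqref{eq:rough} to the real and imaginary parts of $h_*$ gives
\begin{equation}\label{eq:second}
(\E X^2)^{1/2}\lesssim\beta\Lambda^{-s/2}.
\end{equation}

\emph{Step 1: isolating one frequency band.} Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $[1/K,1]$ and supported in $[1/(2K),2]$. Put $\chi_\lambda=\chi(\cdot/\lambda)$ and $u=\chi_\lambda(\LB)g$. By Lemma~\ref{lem:mass}, $\|u\|\gtrsim\lambda^{-s/2}$. We use \eqref{eq:duhamel} with $T=\theta_\lambda(\Ln)$ and $S=\theta_\lambda(\LB)$, so that $E=\D_{\theta_\lambda}$. By Lemma~\ref{lem:filter}(i),
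\[
C\|E\|\lesssim\beta\delta,\qquad\|\D_{\chi_\lambda}\|\lesssim\beta\delta/\lambda .
\]
Since $\theta_\lambda(a)=a$ on the support of $\chi_\lambda$,
\begin{equation}\label{eq:localize}
\chi_\lambda(\Ln)\D_{h_*}g=W_Cu+e^{iCT}\D_{\chi_\lambda}g-\D_{\chi_\lambda}e^{iC\LB}g .
\end{equation}
The last two terms have norm $\mathcal O(\beta\delta/\lambda)$. This is $o(\delta\|u\|)$ as $n\to\infty$, uniformly in $t$ and $C$, because $s\le3/2$ and $\lambda/\beta^4\to\infty$.

\emph{Step 2: accumulating the phase error.} Let $u_\tau=e^{i\tau S}u$. Then $e^{-i(C-\tau)T}\Pn u_C=\Pn u_\tau+W_{\tau-C}u_C$, so \eqref{eq:duhamel} gives
\[
|\langle W_Cu,\Pn u_C\rangle|\ge\Big|\int_0^C\langle Eu_\tau,\Pn u_\tau\rangle\,d\tau\Big|-C^2\|E\|^2\|u\|^2 .
\]
Lemma~\ref{lem:shift} applies to every $u_\tau$, so the integrand has a fixed sign. As $m\ge1$, the right side is at least $(c_1\delta-c_2\beta^2\delta^2)\|u\|^2$, with $c_1,c_2>0$ independent of $\eta$. Fix $\eta\le c_1/(2c_2)$. Since $\|\chi_\lambda(\Ln)\|\le1$ for every sample, \eqref{eq:localize} now shows that, for large $n$,
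\begin{equation}\label{eq:XY}
\E XY\gtrsim\delta\|u\|^2,\qquad Y=\|\Pn u_C\|_n .
\end{equation}

\emph{Step 3: the probability bound.} The variable $Y^2$ is an average of $n$ independent terms with mean $\|u\|^2$. By \eqref{eq:bernstein} and $\lambda\le1/t$,
\[
\E(Y-\|u\|)^2\le\frac{\operatorname{Var}(Y^2)}{\|u\|^2}\le\frac{\|u_C\|_\infty^2}n\lesssim\frac{\|u\|^2}m .
\]
Combining this with \eqref{eq:second} and \eqref{eq:XY}, and using $m\ge(\log n)^7$, we obtain for some $c_3>0$ and large $n$
\[
\E X\ge c_3\delta\|u\|-\mathcal O(m^{-1/2}\beta\Lambda^{-s/2})\gtrsim\beta^{-2}\Lambda^{-s/2}.
\]
This proves the bounds on $\err$. The Paley--Zygmund inequality and \eqref{eq:second} give $\mathbb P(X\ge\frac12\E X)\gtrsim\beta^{-6}$, which proves the bounds on $e_n$.
\end{proof}

\section{Proof of Corollary \ref{cor:opt}}

\begin{proof}
Here $C=1$. For every $t$ we have $\Lambda^{d+1}\le t^{-d/2}m=n$, with equality at $t=n^{-2/(d+1)}$. The upper bounds follow from Theorem~\ref{thm:upper} at this bandwidth.

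A two-layer network extends to depth $L$ by appending layers that apply the identity filter to each channel. This leaves the error unchanged for ReLU. For $\sigma_\omega$ it reduces the error by a factor of at most $3$ per layer, since $\sigma_\omega'\ge1/3$. Theorem~\ref{thm:lower} therefore gives the lower bounds for every $t$ with $\Lambda\ge(\log n)^7$.

For the remaining bandwidths, it suffices to prove $\mathcal W_n^{\rm ReLU}(t)\gtrsim(\log n)^{-14}$. Let $g=f_+$, and let $\xi$ be the supremum of $\|\D_hg\|$ over $1$-admissible $h$. Using the filters $\pm h$ in the second layer shows that $\mathcal W_n^{\rm ReLU}(t)\gtrsim\xi$. Take $K$ and $\chi$ as in Appendix~\ref{app:lower}, and fix $\lambda\ge\lambda_*$, independent of $n$, so large that $u=\chi_\lambda(\LB)g\ne0$.

Suppose that $t\le1/\lambda$. The identity
\[
\D_{\theta_\lambda}u=\D_{\theta_\lambda\chi_\lambda}g-\theta_\lambda(\Ln)\D_{\chi_\lambda}g
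\]
involves only fixed bounded Lipschitz functions, so $\|\D_{\theta_\lambda}u\|\lesssim\xi$. Lemma~\ref{lem:shift} gives $\xi\gtrsim t+1/(1+m)$, which is $\gtrsim(\log n)^{-14}$ when $\Lambda<(\log n)^7$.

If instead $t>1/\lambda$, then $\|\Ln\|\le2\sup w\le a_*$ for a constant $a_*$. The filter $h(a)=\min\{1,(a-a_*)_+\}$ satisfies $h(\Ln)=0$, so $\xi\ge\|h(\LB)g\|$. This is a positive constant, because $g$ is not bandlimited by Lemma~\ref{lem:mass}.
\end{proof}

\end{document}
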